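# Nested two-stage iteration for completely positive splittings with subpolynomial dependence on the condition number, with application to generalized Lyapunov equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of $K$-weak regular splittings guarantees convergence over any proper cone, but the number of sweeps may be proportional to the condition number. We almost remove this dependence on the cone of positive semidefinite $d\times d$ matrices, when the iteration map $T$ is completely positive. Suppose that $\rho(T)<1$ and that a bound $\kappa\ge2$ for $\|(\mathcal I-T)^{-1}\|$ is given. In exact arithmetic, a randomized nested two-stage scheme solves $X-T(X)=B$ to relative error $\varepsilon$ with
$$2^{O(\sqrt{\log\kappa})}\,\log^{O(1)}(2d)\,\log(2/\varepsilon)$$
applications of $T$ and its adjoint, and the arithmetic of as many $d\times d$ matrix products. Hence a mean-square stable generalized Lyapunov equation with a bounded number of terms and a polynomially bounded condition number is solved in $d^{\omega+o(1)}\log(2/\varepsilon)$ operations, where $\omega$ is an exponent of matrix multiplication. Elimination takes $O(d^{2\omega})$. The main tool is a theorem showing that every completely positive map of norm at most one can be approximated in norm to accuracy $\varepsilon$ from $(\log(2d)/\varepsilon)^{O(1)}$ applications of the map and its adjoint. The exponents are large, and the results are asymptotic.

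**Keywords:** Linear system; Two-stage iteration; $K$-weak regular splitting; Completely positive map; Generalized Lyapunov equation; Next generation operator.

## 1. Introduction

Consider a nonsingular linear equation
$$A(X)=B \tag{1.1}$$
in a real space ordered by a proper cone $K$. A splitting $A=U-V$ with $U^{-1}\ge_K0$ is *$K$-regular* if $V\ge_K0$. It is *$K$-weak regular of type I* if $U^{-1}V\ge_K0$, and *of type II* if $VU^{-1}\ge_K0$. We write $T$ for the corresponding product. The basic convergence result is the following.

**Theorem 1.1** (Theorem 2.2, [9]). *For a $K$-weak regular splitting of either type, $\rho(T)<1$ if and only if $A^{-1}$ exists and $A^{-1}\ge_K0$.*

In the two-stage method of Nichols [19], the equations with $U$ are themselves solved by an iteration. Lanzkron, Rose and Szyld [15] studied schemes with several such levels. Shekhar, Mishra and Mishra [22] developed the two-stage theory for proper cones and splittings of type II. They compared splittings in order to find faster schemes, and used the method to compute a next generation matrix. These results leave open how fast a scheme built from a given splitting can be made. The plain iteration needs about $1/(1-\rho(T))$ sweeps per digit, and this can be as large as $\kappa=\|(\mathcal I-T)^{-1}\|$.

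For the nonnegative orthant much more is known. Laplacian systems [24], directed Laplacian systems [10] and $M$-matrix systems [2] can be solved in time almost linear in the number of entries. For general linear systems, on the other hand, a number of matrix-vector products polynomial in the condition number is necessary [7, 12].

A principal use of nonpolyhedral cones in this theory is the generalized Lyapunov equation
$$MX+XM^*+\sum_{i=1}^rN_iXN_i^*=-B, \tag{1.2}$$
with $d\times d$ coefficients and $K$ the positive semidefinite cone. It has $d^2$ unknowns, so elimination takes $O(d^{2\omega})$ operations, which is $O(d^6)$ with ordinary multiplication. A sweep takes only $O((r+1)d^\omega)$ operations. However, the general bounds on the number of sweeps, for splitting and Krylov methods alike, grow as a power of $\kappa$ or of $d$. We refer to Damm [11] for these methods, and to [5, 21] for methods that exploit solutions of low numerical rank.

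In this article we show that
$$2^{O(\sqrt{\log\kappa})}\log^{O(1)}(2d)$$
sweeps and matrix products per digit are enough whenever $T$ is completely positive and convergent (Theorem 3.8). The method is randomized, works in exact arithmetic, and needs a bound for $\kappa$. It accesses the problem only by applying $T$ and $T^*$. In particular, if (1.2) is mean-square stable, $r$ is bounded and the condition number is polynomial in $d$, then it is solved in $d^{\omega+o(1)}$ operations per digit (Theorem 5.1). No symmetry, commutativity, sparsity or low rank is assumed. We know of no earlier bound of this kind on this cone.

The proof rests on Theorem 3.6, which builds a cheap approximation of a completely positive map from a few of its values. The difficulty is that the error may act on a thin block of the argument, such as one row, where each evaluation tests only one direction. We first approximate the map on the diagonal blocks of an adaptively chosen decomposition. Complete positivity then lets us express the other blocks through the diagonal ones.

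Several ingredients come from earlier work.

- Decreasing shifts combined with rescaling are used for $M$-matrices in [2], and a similar balance between the depth and accuracy of a recursion occurs in [10].
- Jambulapati et al. [13] recover symmetric structured preconditioners from matrix-vector products.
- Matrix multiplicative weights [3] are applied to the learning of quantum states in [1], and random reduction of the Kraus rank is studied in [14].
- Lemma 3.2 is an algorithmic relative of the noncommutative little Grothendieck inequality [20]; see also [18].
- The update in Theorem 3.4 is the least mean squares rule for an operator-valued kernel in the sense of [17].

Section 2 fixes the notation and the cost model. Section 3 proves the approximation and convergence theorems. Section 4 gives monotone enclosures of the solution. Section 5 treats equation (1.2) and the next generation operator.

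## 2. Preliminaries

Let $\mathbb M_d$ be the complex $d\times d$ matrices and $\mathbb H_d$ the Hermitian ones, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. From now on $K\subset\mathbb H_d$ is the positive semidefinite cone, and $\preceq$ is its order. For a matrix, $\|X\|$ and $\|X\|_F$ are the spectral and Frobenius norms. All projections are orthogonal.

For a linear map $\Phi$ between matrix spaces, $\|\Phi\|$ is the operator norm induced by $\|\cdot\|_F$, and $\Phi^*$ is the adjoint. The identity map is $\mathcal I$, and $\Phi\ge_K0$ means $\Phi(K)\subseteq K$. A map on $\mathbb H_d$ is extended complex-linearly to $\mathbb M_d$, which does not change its norm.

A map is *completely positive* if $\Phi(X)=\sum_iC_iXC_i^*$ for finitely many *Kraus matrices* $C_i$. Such a map is *doubly substochastic* if also $\Phi(I)\preceq I$ and $\Phi^*(I)\preceq I$. The algorithms of Section 3 are not given the Kraus matrices.

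**Theorem 2.1** ([6, Chapter 1], [16]). *Let $\Phi\ge_K0$.*

*(i) If $X\succ0$ and $\Phi(X)\preceq aX$, then $\rho(\Phi)\le a$. If moreover $\Phi(X)\prec aX$, then $\rho(\Phi)<a$.*

*(ii) If $\Psi\ge_K\Phi$, then $\rho(\Psi)\ge\rho(\Phi)$.*

**Lemma 2.2.** *(i) If $\Psi\ge_K\Phi\ge_K0$, then $\|\Phi\|\le\|\Psi\|$.*

*(ii) Let $\Phi\ge_K0$ and $0\prec\frac12X\preceq Y\preceq2X$. If $\Phi(X)\preceq aX$ and $\Phi^*(Y)\preceq aY$, then $\|\Phi\|\le2a$.*

*(iii) The squared norm of $X\mapsto\sum_iC_iXD_i^*$ is at most each of*
$$\Big\|\sum C_iC_i^*\Big\|\,\Big\|\sum D_i^*D_i\Big\|\qquad\text{and}\qquad\Big\|\sum C_i^*C_i\Big\|\,\Big\|\sum D_iD_i^*\Big\|.$$
*In particular, doubly substochastic maps have norm at most one.*

*Proof.* Since $K$ is self-dual, adjoints of $K$-nonnegative maps are $K$-nonnegative. Also $\|\Phi\|^2=\rho(\Phi^*\Phi)$. In (i) we have $\Psi^*\Psi\ge_K\Phi^*\Phi$, and in (ii) we have $\Phi^*\Phi(X)\preceq4a^2X$. So both follow from Theorem 2.1.

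For the first bound in (iii), write the image as the block row $(C_i)$ times the block column $(XD_i^*)$. Bound the row in spectral norm and the column in Frobenius norm. The second bound is the first one for the adjoint map. ∎

For $X\in\mathbb H_p$ and $Y\in\mathbb H_d$, let $W_{X,Y}$ be the self-adjoint operator $Z\mapsto YZX$ on $\mathbb C^{d\times p}$. Its norm is $\|X\|\|Y\|$. The *Choi operator* of $\Phi:\mathbb H_p\to\mathbb H_d$ is the self-adjoint operator $J(\Phi)$ on $\mathbb C^{d\times p}$ determined by
$$\operatorname{tr}\big(J(\Phi)W_{X,Y}\big)=\langle Y,\Phi(X)\rangle. \tag{2.1}$$
By Choi's theorem [8], $\Phi$ is completely positive exactly when $J(\Phi)\succeq0$. If a centered random matrix $\Gamma$ has covariance operator $J$, then $X\mapsto\mathbb E\,\Gamma X\Gamma^*$ has Choi operator $J$.

The entries of $J(\Phi)$ are a rearrangement of those of $\Phi$, so $\|J(\Phi)\|\le d\|\Phi\|$ when $p=d$. The map $\Omega(X)=\operatorname{tr}(X)I$ has norm $d$, and its Choi operator is the identity. Consequently,
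$$\Phi\text{ completely positive},\ \ \|\Phi'-\Phi\|\le\delta\quad\Longrightarrow\quad\Phi'+d\delta\,\Omega\text{ completely positive}. \tag{2.2}$$

**Cost model.** We count exact arithmetic operations, comparisons, square roots and draws of standard normal variables. Fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Inverses, null spaces, and Cholesky and QR factorizations then have the same cost. One *unit* of cost is either $d^\omega$ operations or one application of the given map or its adjoint.

**Theorem 2.3** ([23]; see also [4]). *For $X\in\mathbb H_d$ and $0<\delta<1$, a unitary $O$ and a real diagonal $D$ with $\|X-ODO^*\|\le\delta\|X\|$ can be computed in $d^\omega\log^{O(1)}(2d/\delta)$ operations.*

Here a nearly unitary output, computed to accuracy $\delta/d^{O(1)}$, is made unitary by a QR factorization.

Let $0<\varepsilon<1$ and $\ell\ge\log(8d)$. We use three conventions.

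- A quantity is *moderate* if it is at most $(\ell/\varepsilon)^{c}$ for an absolute constant $c$.
- An event holds *with high probability* if its failure probability is at most a moderate multiple of $e^{-\ell}$.
- A linear map is *fast* if we have procedures that evaluate it and its adjoint in a moderate multiple of $d^\omega$ operations, without applying the given map.

These notions are unaffected if $d$ or $1/\varepsilon$ is multiplied by a moderate factor and $\ell$ is enlarged accordingly. Every sampling step below uses fresh randomness. Union bounds over a moderate number of steps are taken without comment.

**Theorem 2.4** ([25]). *(i) If $Z$ is a centered Gaussian element of $\mathbb H_m$ and $\|\mathbb EZ^2\|\le v$, then $\mathbb P(\|Z\|^2>uv)\le2me^{-u/2}$.*

*(ii) Let $F_1,\dots,F_k$ be independent centered matrices with at most $m$ rows and columns and with $\|F_i\|\le a$. Then $\mathbb P(\|\frac1k\sum F_i\|>ta)\le2me^{-kt^2/3}$ for $0<t\le1$.*

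**Lemma 2.5.** *Let $Z$ be a centered Gaussian Hermitian matrix of order at most $2d$, with $\|\mathbb EZ^2\|\le v$.*

*(i) With high probability $\|Z\|^2\le4\ell v$.*

*(ii) Let $f(Z)$ be a matrix with at most $4d^2$ rows and columns and $\|f(Z)\|\le\|Z\|^2$. The mean of a moderate number of independent copies of $f(Z)$ is within $\varepsilon v$ of $\mathbb Ef(Z)$, with high probability.*

*(iii) A centered Gaussian vector $g$ in a Euclidean space satisfies $\mathbb P(|g|^2\ge\frac12\mathbb E|g|^2)\ge\frac1{12}$. A moderate number of samples determines $\mathbb E|g|^2$ to relative error $\varepsilon$, with high probability.*

*Proof.* Part (i) is Theorem 2.4(i). For (ii), replace $f(Z)$ by zero when $\|Z\|^2>uv$, where $u=16\ell/\varepsilon$. With high probability no sample changes. The expectation changes by at most $e^\ell(u+2)e^{-u/2}v\le\varepsilon v/2$. Now apply Theorem 2.4(ii). Part (iii) follows from $\mathbb E|g|^4\le3(\mathbb E|g|^2)^2$, by the Paley–Zygmund inequality and by taking a median of means. ∎

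**Theorem 2.6** (Matrix multiplicative weights, [3]). *Let $W_0,\dots,W_{k-1}$ be self-adjoint operators of norm at most one on a space of dimension $n$, and let $0<\eta\le1$. Let $J\succeq0$ have trace $m$, and let $J_t$ be the multiple of $\exp(\eta\sum_{u<t}W_u)$ with trace $m$. Then*
$$\sum_{t<k}\operatorname{tr}\big((J-J_t)W_t\big)\le m\Big(\frac{\log n}{\eta}+\eta k\Big).$$

## 3. Main Results

The first subsection shows how to approximate a completely positive map from few applications. The second uses such approximations inside a nested two-stage scheme.

### 3.1. Approximation Results

We begin by showing that a Gaussian matrix has small spectral norm once a few directions are removed.

**Lemma 3.1.** *Let $Z$ be a centered Gaussian element of $\mathbb H_p$, where $p\le2d$, and suppose that $Z=P_0ZP_0$ for a projection $P_0$. Let $0<s\le p$. From a moderate number of samples of $Z$, and at moderate cost, one finds a projection $P\preceq P_0$ with $\operatorname{rank}(P_0-P)\le s$ such that, with high probability,*
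$$\|\mathbb E(PZP)^2\|\le\frac{6\ell}{s}\,\mathbb E\|Z\|_F^2 .$$

*Proof.* Put $m=\mathbb E\|Z\|_F^2$, $q=\lceil2\ell\rceil$ and $k=\lfloor s/q\rfloor$. Given $P_j$, let $\Sigma_j=\mathbb E(P_jZP_j)^2$. Its trace is at most $m$. Lemma 2.5(ii) and Theorem 2.3 give a Hermitian matrix with known eigenvectors that lies within $\|\Sigma_j\|/4$ of $\Sigma_j$. Let $P_{j+1}$ project onto those vectors in the range of $P_j$ that are orthogonal to its $k$ leading eigenvectors.

For projections $P'\preceq P$ we have
$$(P'ZP')^2\preceq P'(PZP)^2P'. \tag{3.1}$$
The $(k+1)$st eigenvalue of $\Sigma_j$ is at most $m/(k+1)$. So (3.1) and Weyl's inequality give
$$\|\Sigma_{j+1}\|\le\frac m{k+1}+\frac12\|\Sigma_j\|.$$
Since $2^q\ge p\ge s$, we obtain $\|\Sigma_q\|\le(2q+1)m/s\le6\ell m/s$. Take $P=P_q$. ∎

The next lemma either shows that a map is small outside a few directions, or finds an argument of spectral norm at most one on which the map is large.

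**Lemma 3.2.** *There is $\gamma=\gamma(\ell,\varepsilon)\in(0,1)$, with $1/\gamma$ moderate, for which the following holds. Let $0<s\le p\le d$, and let $\Delta:\mathbb H_p\to\mathbb M_d$ be real-linear with $\|\Delta\|\le e^{3\ell}$. At moderate cost, counting applications of $\Delta$ and $\Delta^*$, one finds with high probability either*

*(a) a projection $P$ with $\operatorname{rank}(I-P)\le s$ and $\|\Delta(PXP)\|_F\le\varepsilon\|X\|_F$ for all $X\in\mathbb H_p$, or*

*(b) a matrix $X\in\mathbb H_p$ with $\|X\|\le1$ and $\|\Delta(X)\|_F^2\ge\gamma s$.*

*Proof.* Let $q=\lceil2\ell\rceil$, and let $N$ be the least integer with
$$(7/8)^Ne^{2\ell+12q\ell}\le\varepsilon^{4q}.$$
Then $N$ is moderate. Put $\gamma=\varepsilon^2/(1536\,\ell^2N)$, and let $\xi$ be a standard Gaussian element of $\mathbb H_p$.

Start with $P_0=I$. Given $P_j$, define
$$\Pi_j(X)=P_jXP_j,\qquad H_j=\Pi_j\Delta^*\Delta\Pi_j,\qquad Z_j=H_j^q(\xi),\qquad\varphi_j=\operatorname{tr}H_j^{2q}=\mathbb E\|Z_j\|_F^2.$$
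For $j<N$, obtain $P_{j+1}\preceq P_j$ by applying Lemma 3.1 to $Z_j$ with the rank allowance $s/N$. Put $Z_j'=\Pi_{j+1}(Z_j)$.

After all $P_j$ have been found, draw $\lceil12\ell\rceil$ samples of each $Z_j'$. Scale each nonzero sample to have spectral norm in $[\frac12,1]$. If one of them satisfies (b), return it. Otherwise return $P_N$.

Suppose that $P_N$ does not satisfy (a). We show that a sample then satisfies (b) with high probability. We have $\|H_j\|\ge\|H_N\|>\varepsilon^2$ for all $j$. Hence $\varphi_N>\varepsilon^{4q}$, while $\varphi_0\le e^{2\ell+12q\ell}$. So $\varphi_{j+1}>\frac78\varphi_j$ for some $j<N$.

Now $H_{j+1}=\Pi_{j+1}H_j\Pi_{j+1}$. Jensen's inequality, applied in an eigenbasis of $H_{j+1}$ on the range of $\Pi_{j+1}$, gives
$$\varphi_{j+1}\le\operatorname{tr}(\Pi_{j+1}H_j^{2q})=\mathbb E\|Z_j'\|_F^2.$$
Therefore $\mathbb E\|Z_j-Z_j'\|_F^2\le\varphi_j/8$. As $Z_j-Z_j'$ lies in the range of $\Pi_j$,
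$$\mathbb E\|\Delta(Z_j-Z_j')\|_F^2\le\|H_j\|\varphi_j/8.$$
On the other hand, the inequality between power means gives
$$\mathbb E\|\Delta(Z_j)\|_F^2=\operatorname{tr}H_j^{2q+1}\ge\varphi_j(\varphi_j/p^2)^{1/(2q)}\ge\|H_j\|\varphi_j/2.$$
By the triangle inequality in $L^2$, we get $\mathbb E\|\Delta(Z_j')\|_F^2\ge\varepsilon^2\varphi_j/8$.

By Lemma 2.5(iii), with high probability some sample has $\|\Delta(Z_j')\|_F^2\ge\varepsilon^2\varphi_j/16$. By Lemmas 3.1 and 2.5(i), with high probability all samples have $\|Z_j'\|^2\le24\ell^2N\varphi_j/s$. After scaling, that sample satisfies (b). ∎

We can now approximate a doubly substochastic map on suitable diagonal blocks.

**Lemma 3.3.** *Let $\Phi$ be doubly substochastic on $\mathbb H_d$. At moderate cost one finds, with high probability, mutually orthogonal projections $E_1,\dots,E_L$ with sum $I$ and $L\le2\ell$, and a fast map $\widehat\Psi$, such that*
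$$\|\Phi\mathcal D-\widehat\Psi\|\le\varepsilon,\qquad\text{where }\ \mathcal D(X)=\sum_aE_aXE_a.$$

*Proof.* Restrict $\Phi$ to the matrices supported on a subspace of dimension $p\ge1$, so that $\Phi:\mathbb H_p\to\mathbb H_d$. It is enough to find a projection $P\in\mathbb H_p$ of rank at least $p/2$ and a fast map $\widehat\Phi$ with
$$\|(\Phi-\widehat\Phi)(PXP)\|_F\le\varepsilon\|X\|_F\qquad(X\in\mathbb H_p). \tag{3.2}$$
Indeed, we start with the whole space and repeat on the range of $I-P$. This ends after at most $\log_2d+1\le2\ell$ steps. We add the resulting maps, having replaced $\varepsilon$ by $\varepsilon/(2\ell)$.

Let $J=J(\Phi)$. Its trace $m=\operatorname{tr}\Phi(I)\le p$ is found by one application, and we may assume $m>0$. With $\gamma$ from Lemma 3.2, put
$$\beta=\frac\gamma{128},\qquad v=\frac{24\ell}\beta,\qquad w=1+4\ell v,\qquad\eta=\frac\gamma{16w}.$$
We construct operators $W_0,W_1,\dots$ of norm at most one, each a multiple of some $W_{X,Y}$. Let $J_t$ be as in Theorem 2.6. Round $t$, for $t\le\ell/\eta^2$, has three steps.

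*Step 1: sampling.* The operator $\sum_{u<t}W_u$ has moderate norm and is applied with $2t$ matrix products. Approximate $\exp(\frac\eta2\sum_{u<t}W_u)$ by a Taylor polynomial of moderate degree, apply it to a standard complex Gaussian matrix, and normalize using Lemma 2.5(iii). In this way we can sample, at moderate cost, a centered Gaussian $\Gamma\in\mathbb C^{d\times p}$ whose covariance $\widetilde J_t$ commutes with $J_t$ and satisfies
$$(1-\eta)J_t\preceq\widetilde J_t\preceq(1+\eta)J_t. \tag{3.3}$$

*Step 2: a trial map.* The matrix $Z=\begin{pmatrix}0&\Gamma\\ \Gamma^*&0\end{pmatrix}$ has $\mathbb E\|Z\|_F^2\le4p$. Apply Lemma 3.1 to it with $s=\beta p$. Then remove both block components of every removed vector. This gives projections $Q_1$ on $\mathbb C^d$ and $Q_2$ on $\mathbb C^p$, each of corank at most $\beta p$. By (3.1), the Hermitian matrix $Z'$ formed from $\Gamma'=Q_1\Gamma Q_2$ has $\|\mathbb EZ'^2\|\le\min(v,4p)$.

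Let $\Psi(X)=\mathbb E\,\Gamma'X\Gamma'^*$. By Lemma 2.5, a moderate number $k$ of samples gives a fast map
$$\widehat\Phi(X)=\frac1k\sum_{i=1}^k\Gamma_i'X\Gamma_i'^*\qquad\text{with}\qquad\|\widehat\Phi-\Psi\|\le\beta,\quad\|\Gamma_i'\|^2\le4\ell\min(v,4p).$$
In particular $\|\Phi-\widehat\Phi\|\le1+16\ell d\le e^{3\ell}$.

*Step 3: testing.* Apply Lemma 3.2 to $\Delta=\Phi-\widehat\Phi$ with $s=p/2$. In case (a) we have (3.2), and we stop. In case (b) we have $\|X\|\le1$, and $Y=\Delta(X)$ satisfies
$$\|Y\|_F^2\ge\gamma p/2,\qquad\|Y\|\le w.$$
Put $X'=Q_2XQ_2$, $Y'=Q_1YQ_1$ and $W_t=W_{X',Y'}/w$.

It remains to bound the number of rounds that end in case (b). By (2.1),
$$w\operatorname{tr}\big((J-\widetilde J_t)W_t\big)=\langle Y,\,Q_1\Phi(X')Q_1-\Psi(X)\rangle=\langle Y,Y+\Xi\rangle,$$
where
$$\Xi=\big(Q_1\Phi(X')Q_1-\Phi(X')\big)+\Phi(X'-X)+(\widehat\Phi-\Psi)(X).$$
Compressing a matrix of spectral norm at most one by a projection of corank at most $\beta p$ changes it by at most $\sqrt{2\beta p}$ in Frobenius norm. This applies to $X$ and to $\Phi(X')$. Hence
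$$\|\Xi\|_F\le2\sqrt{2\beta p}+\beta\sqrt p\le4\sqrt{\beta p}\le\tfrac12\|Y\|_F.$$
It follows that $\operatorname{tr}((J-\widetilde J_t)W_t)\ge\gamma p/(4w)=4\eta p$. By (3.3), $\operatorname{tr}((J-J_t)W_t)\ge3\eta p$.

If $t$ rounds end in case (b), Theorem 2.6 gives $3\eta pt\le p(2\ell/\eta+\eta t)$. Thus $t\le\ell/\eta^2$, which is moderate. ∎

The next proof recovers the off-diagonal blocks from the diagonal ones.

**Theorem 3.4.** *Let $\Phi$ be doubly substochastic on $\mathbb H_d$. At moderate cost one finds, with high probability, a fast map $\widehat\Phi$ with $\|\Phi-\widehat\Phi\|\le\varepsilon$.*

*Proof.* Choose, in this order,
$$\varepsilon_1=\frac\varepsilon{8\ell},\qquad\gamma=\gamma(\ell,\varepsilon_1),\qquad t_*=\frac{4\ell}\gamma,\qquad\delta=\frac{\varepsilon_1}{t_*\sqrt{2\ell}}.$$
Lemma 3.3 gives $\mathcal D$ and a fast $\widehat\Psi$ with $\|\Phi\mathcal D-\widehat\Psi\|\le\delta$.

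Let $P$ be a projection such that $Q=I-P$ has rank $p\ge1$. We shall find a projection $P'$ of corank at most $p/2$ and a fast map $\mathcal E$ such that
$$\|\Phi(X)-\Phi(PXP)-\mathcal E(X)\|_F\le4\varepsilon_1\|X\|_F\qquad\text{whenever }X=P'XP'\in\mathbb H_d. \tag{3.4}$$

For Hermitian $X$ put $\check X=QX(I-Q/2)$. Then $Q\check X=\check X$ and
$$X-PXP=\check X+\check X^*. \tag{3.5}$$
The map $X\mapsto\check X$ increases neither the spectral nor the Frobenius norm.

Let $C_i$ be Kraus matrices of $\Phi$. Define a block column and a block row, both indexed by the pairs $(i,a)$:
$$f(Z)=(ZE_aC_i^*)_{i,a},\qquad\Theta_0=(C_iQ)_{i,a}.$$
Direct multiplication gives
$$\Theta_0f(Z)=\Phi(QZ),\qquad f(Z)^*f(Z')=\Phi\mathcal D(Z^*Z'),\qquad\Theta_0\Theta_0^*=L\,\Phi(Q).$$
Since $\Phi$ and $\Phi\mathcal D$ are doubly substochastic,
$$\|f(Z)\|\le\|Z\|,\qquad\|f(Z)\|_F\le\|Z\|_F,\qquad\|\Theta_0\|^2\le L,\qquad\|\Theta_0\|_F^2\le Lp.$$

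Given $\Theta_t$, put $\Delta_t(X)=\Theta_tf(\check X)$. Apply Lemma 3.2 to $\Delta_t$ on $\mathbb H_d$, with accuracy $\varepsilon_1$ and $s=p/2$. In case (a) we stop. In case (b) we receive a matrix $X_t$, and we set
$$f_t=f(\check X_t),\qquad Y_t=\Delta_t(X_t)=\Theta_tf_t,\qquad\Theta_{t+1}=\Theta_t(I-f_tf_t^*).$$
The matrices $\Theta_t$ are never formed, because
$$\Delta_t(X)=\Phi(\check X)-\sum_{u<t}Y_u\,\Phi\mathcal D(\check X_u^*\check X). \tag{3.6}$$
So $\Delta_t$ and its adjoint are evaluated at cost $O((t+1)L)$.

Since $0\preceq I-f_tf_t^*\preceq I$, the norms $\|\Theta_t\|$, $\|Y_t\|$ and $\|\Delta_t\|$ are at most $\sqrt L$. For the same reason,
$$\|\Theta_{t+1}\|_F^2\le\|\Theta_t\|_F^2-\|Y_t\|_F^2\le\|\Theta_t\|_F^2-\gamma p/2.$$
Hence case (a) occurs for some $t\le2L/\gamma\le t_*$. Let $P'$ be the projection it returns, and define
$$\mathcal E(X)=\mathcal F(X)+\mathcal F(X)^*,\qquad\mathcal F(X)=\sum_{u<t}Y_u\,\widehat\Psi(\check X_u^*\check X).$$
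If $X=P'XP'$, then (3.6) gives
$$\|\Phi(\check X)-\mathcal F(X)\|_F\le(\varepsilon_1+t_*\sqrt L\,\delta)\|X\|_F\le2\varepsilon_1\|X\|_F.$$
Together with (3.5), this proves (3.4).

Now start from $P_0=0$ and apply the construction repeatedly, obtaining projections $P_j$ and maps $\mathcal E_j$. Put $\Pi_j(X)=P_jXP_j$ and
$$\widehat\Phi_0=0,\qquad\widehat\Phi_{j+1}=(\widehat\Phi_j+\mathcal E_j)\Pi_{j+1}.$$
By (3.4) and induction, $\|\Phi\Pi_j-\widehat\Phi_j\|\le4j\varepsilon_1$. The corank is at least halved at each step, so $P_j=I$ for some $j\le2\ell$. The costs of the maps $\mathcal E_j$ add, so this $\widehat\Phi_j$ is fast, and its error is at most $\varepsilon$. ∎

Two reductions remove the assumption of double substochasticity.

**Lemma 3.5.** *Theorem 3.4 also holds for completely positive $\Phi$ with $\Phi(I)\preceq\alpha I$ and $\Phi^*(I)\preceq\alpha^{-1}I$, for any given $\alpha>0$.*

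*Proof.* Passing to the adjoint if necessary, assume $\alpha\le1$. Diagonalize $\Phi^*(I)$ with error at most $\varepsilon^2/(4\alpha)$. Let $Q$ project onto the computed eigenvectors whose eigenvalues exceed $\varepsilon^2/(2\alpha)$. Since $\operatorname{tr}\Phi^*(I)=\operatorname{tr}\Phi(I)\le\alpha d$, the rank $p$ of $Q$ is at most $4\alpha^2d/\varepsilon^2$. Also
$$(I-Q)\Phi^*(I)(I-Q)\preceq(\varepsilon^2/\alpha)I.$$
Writing $X-QXQ=(I-Q)X+QX(I-Q)$ and using Lemma 2.2(iii), we get
$$\|\Phi(X-QXQ)\|_F\le2\varepsilon\|X\|_F.$$

It remains to treat the matrices $X=QXQ$, which we identify with $\mathbb M_p$. We may assume $p\ge1$. Let $k=\lceil\alpha^{-2}\rceil$, so that $pk\le8d/\varepsilon^2$. On $\mathbb M_p\otimes\mathbb M_k$ define
$$\Phi'(Z)=\frac1{k\alpha}\Phi(\operatorname{tr}_2Z),$$
where $\operatorname{tr}_2$ is the partial trace over the second factor. This map is completely positive, $\Phi'(I)\preceq I$, and $\Phi'^*(I)\preceq(k\alpha^2)^{-1}I\preceq I$. After padding with zeros, Theorem 3.4 approximates it to accuracy $\varepsilon$.

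Finally, $\Phi(X)=\alpha\Phi'(X\otimes I_k)$ and $\alpha\|X\otimes I_k\|_F\le\sqrt2\|X\|_F$. The total error is at most $4\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/4$. ∎

**Theorem 3.6** (Approximation Theorem). *Let $\Phi$ be a completely positive map on $\mathbb H_d$ with $\|\Phi\|\le1$, given by procedures for $\Phi$ and $\Phi^*$. At moderate cost one finds, with high probability, a fast map $\widehat\Phi$ on $\mathbb H_d$ with $\|\Phi-\widehat\Phi\|\le\varepsilon$.*

*Proof.* Let $\Lambda=(\Phi+\Phi^*)/4$, $m=\lceil\ell\rceil$ and $\Sigma=\sum_{k<m}\Lambda^k(I)$. Since $\|\Lambda\|\le\frac12$, we have
$$I\preceq\Sigma\preceq2\sqrt d\,I,\qquad\Lambda(\Sigma)=\Sigma-I+\Lambda^m(I)\preceq\Sigma.$$
Diagonalize $\Sigma$ with error at most $\frac13$, and round the eigenvalues down to powers of two. This gives $\Sigma'=\sum_a2^aP_a$ with $O(\ell)$ spectral projections $P_a$ and $\frac13\Sigma\preceq\Sigma'\preceq\frac43\Sigma$. After dividing $\Phi$ and $\varepsilon$ by 16, we may assume
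$$\Phi(\Sigma')\preceq\Sigma',\qquad\Phi^*(\Sigma')\preceq\Sigma'.$$

For a pair $e=(a,b)$ put $C_{ie}=P_bC_iP_a$ and $\alpha_e=2^{b-a}$. Since $P_a\preceq2^{-a}\Sigma'$,
$$\sum_iC_{ie}C_{ie}^*=P_b\Phi(P_a)P_b\preceq\alpha_eI,\qquad\sum_iC_{ie}^*C_{ie}=P_a\Phi^*(P_b)P_a\preceq\alpha_e^{-1}I.$$
Now $\Phi$ is the sum of the $O(\ell^4)$ maps
$$\Phi_{ee'}(X)=\sum_iC_{ie}XC_{ie'}^*=P_b\Phi(P_aXP_{a'})P_{b'},\qquad e'=(a',b').$$
It suffices to approximate each of them to accuracy $\varepsilon'=c\,\varepsilon/\ell^4$ for a small constant $c$.

Let $\nu^2=\min(\alpha_e/\alpha_{e'},\alpha_{e'}/\alpha_e)$. Lemma 2.2(iii) gives $\|\Phi_{ee'}\|\le\nu$, so the term can be dropped if $\nu\le\varepsilon'$. Otherwise consider the completely positive map on $\mathbb M_{2d}$ with Kraus matrices $\sqrt\nu\,(C_{ie}\oplus C_{ie'})$. It and its adjoint are evaluated at cost $O(1)$, and its upper right block is $\nu\Phi_{ee'}$. It satisfies the hypothesis of Lemma 3.5 with $\alpha=\sqrt{\alpha_e\alpha_{e'}}$. Approximating it to accuracy $\varepsilon'^2$ gives $\Phi_{ee'}$ to accuracy $\varepsilon'$.

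Add the approximations and take the Hermitian part of the result. ∎

### 3.2. Convergence Results

Throughout this subsection, $T$ is completely positive, $\rho(T)<1$, and $\kappa\ge2$ is a given bound for $\|(\mathcal I-T)^{-1}\|$. Costs refer to applications of $T$ and $T^*$. For $0\le\lambda\le1$ put
$$A_\lambda=(1+\lambda)\mathcal I-T,\qquad R_\lambda=\lambda A_\lambda^{-1}.$$
For $\lambda>0$, the map $R_\lambda$ is a convex combination of the powers of $T$. So it is completely positive, and Lemma 2.2(i) gives
$$\|T^k\|\le\kappa,\qquad\|R_\lambda^k\|\le\kappa,\qquad\|A_\lambda^{-1}\|\le\kappa,\qquad\|A_\lambda\|\le2\kappa\qquad(k\ge0). \tag{3.7}$$

A *solver* for $A_\lambda$ is a linear map $S$ with $\|\mathcal I-SA_\lambda\|\le\frac12$. Its cost is that of applying $S$ or $S^*$. For any linear map $S$, doing $k$ steps of the iteration $X\leftarrow X+S(B-A_\lambda X)$ from zero defines a linear map $S^{[k]}$ with
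$$\mathcal I-S^{[k]}A_\lambda=(\mathcal I-SA_\lambda)^k. \tag{3.8}$$

**Lemma 3.7.** *Suppose that a solver for $A_\lambda$ of cost $c\ge1$ is given, where $0<\lambda\le1$.*

*(i) For $0<\delta<1$ we obtain a linear map within $\delta$ of $A_\lambda^{-1}$, of cost $O(c\log(\kappa/\delta))$.*

*(ii) If $b\ge2$ and $\lambda/(2b)\le\nu\le\lambda$, we obtain a solver for $A_\nu$ of cost $O(cb\log^2(b\kappa))$.*

*(iii) If $\lambda\le1/(4\kappa)$, we obtain a solver for $A_0$ of cost $O(c\log\kappa)$.*

*Proof.* Part (i) follows from (3.7) and (3.8).

For (ii), use the two-stage scheme for the $K$-regular splitting $A_\nu=A_\lambda-(\lambda-\nu)\mathcal I$. With exact inner solves, its iteration map is $H=(1-\nu/\lambda)R_\lambda$. All powers of $H$ have norm at most $\kappa$, and $\|H^k\|\le\frac14$ for $k=\lceil2b\log(4\kappa)\rceil$. By (i), we can solve the inner equations so accurately that the actual iteration map $\widetilde H$ is within $\delta=1/(8k\kappa^2)$ of $H$. Expanding the power gives
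$$\|\widetilde H^k-H^k\|\le\kappa\big((1+\kappa\delta)^k-1\big)\le\tfrac14.$$
So $k$ outer steps form a solver.

For (iii), note that $\|\mathcal I-A_\lambda^{-1}A_0\|=\lambda\|A_\lambda^{-1}\|\le\frac14$, and use (i) with $\delta=1/(8\kappa)$. ∎

Repeated use of part (ii) alone gives no saving, since it multiplies the cost by more than $b$ each time. We use it only to supply the values needed by Theorem 3.6.

**Theorem 3.8** (Main Theorem). *There is an absolute constant $c_0$ with the following property. Let $T$ be a completely positive map on $\mathbb H_d$ with $\rho(T)<1$, given by procedures for $T$ and $T^*$. Let $\kappa\ge\max(2,\|(\mathcal I-T)^{-1}\|)$ and $0<\zeta<\frac12$ be given, and put*
$$\mathsf W=2^{c_0\sqrt{\log\kappa}}\,\log^{c_0}(2d/\zeta).$$
*A randomized algorithm of cost at most $\mathsf W$ constructs, with probability at least $1-\zeta$, a linear map $S$ of cost at most $\mathsf W$ such that*
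$$\|\mathcal I-S(\mathcal I-T)\|\le\tfrac12.$$
*For every $B\in\mathbb H_d$, the iteration $X_0=0$, $X_{k+1}=X_k+S(B-X_k+T(X_k))$ then satisfies $\|X_k-X\|_F\le2^{-k}\|X\|_F$, where $X=(\mathcal I-T)^{-1}B$.*

*Proof.* Put
$$b=2^{\lceil\sqrt{\log_2\kappa}\,\rceil},\qquad\theta=(30b)^{-2},\qquad\lambda_j=b^{-j}.$$
Let $L$ be the least integer with $b^L\ge4\kappa$, so that $L=O(\sqrt{\log\kappa})$. Let $\ell=c_1\log(2d\kappa/\zeta)$ for a large constant $c_1$. In this proof, "moderate" refers to $\ell/\theta$. We write $A^{(j)}$ and $R^{(j)}$ for $A_{\lambda_j}$ and $R_{\lambda_j}$.

For $j=0,\dots,L$ we construct a solver for $A^{(j)}$ of cost at most $2^jm$, where $m$ is moderate and independent of $j$. For $j=0$, use
$$S_0=\tfrac12\sum_{i<k}(T/2)^i,\qquad\mathcal I-S_0A^{(0)}=(T/2)^k, \tag{3.9}$$
with $k=\lceil\log_2(2\kappa)\rceil$.

Let $j\ge1$, and suppose that the earlier solvers are available. Put $\nu=\lambda_j/2$. Lemma 3.7(ii) gives provisional solvers for $A^{(j)}$ and $A_\nu$, whose cost is a moderate multiple of $2^j$.

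*Step 1: choice of a norm.* Compute Hermitian $X$ and $Y$ with
$$\|A_\nu(X)-I\|_F\le\tfrac12,\qquad\|A_\nu^*(Y)-I\|_F\le\tfrac12.$$
Then $A_\nu(X)\succeq\frac12I$. Applying $A_\nu^{-1}$ shows that $\frac14I\preceq X\preceq2\kappa\sqrt d\,I$. Also $T(X)\preceq(1+\nu)X$. For $i\le j$ we therefore have $A^{(i)}(X)\succeq\frac12\lambda_iX$, and so $R^{(i)}(X)\preceq2X$. The same statements hold for $Y$ and the adjoint maps.

Write $X=FF^*$ by Cholesky factorization. Theorem 2.3 gives a unitary $O$ and a positive diagonal $D$ with
$$\tfrac12ODO^*\preceq F^*YF\preceq2ODO^*.$$
Put $C=FOD^{-1/4}$ and $\mathcal C(Z)=CZC^*$. Then
$$\mathcal C^{-1}(X)=D^{1/2},\qquad\tfrac12D^{1/2}\preceq\mathcal C^*(Y)\preceq2D^{1/2},\qquad\|\mathcal C\|\|\mathcal C^{-1}\|\le(d\kappa)^{O(1)}.$$
Define $\|\Phi\|_C=\|\mathcal C^{-1}\Phi\mathcal C\|$. Lemma 2.2(ii), applied with the matrices $\mathcal C^{-1}(X)$ and $\mathcal C^*(Y)$, gives
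$$\|R^{(i)}\|_C\le4\quad(0\le i\le j),\qquad\|T^k\|_C\le2(5/4)^k. \tag{3.10}$$

*Step 2: approximation of the resolvents.* For $1\le i\le j$, the map $\Phi_i=\mathcal C^{-1}R^{(i)}\mathcal C$ is completely positive. By Lemma 3.7(i), the available solvers give a linear map $\Phi_i'$ within $\delta=\theta/(4d^2)$ of it. By (2.2), the map $\Phi_i'+d\delta\,\Omega$ is completely positive. It lies within $\theta/2$ of $\Phi_i$ and has norm at most 5.

Apply Theorem 3.6 to one fifth of this map, with accuracy $\theta/10$. Undoing the scalings gives fast maps $\widehat R^{(i)}$ with
$$\|\widehat R^{(i)}-R^{(i)}\|_C\le\theta\qquad(1\le i\le j).$$
These maps are evaluated without the earlier solvers.

*Step 3: the nested scheme.* Take $S_0$ as in (3.9), now with $k=O(\log b)$ chosen so that $2(5/8)^k\le\theta$. For $i=1,\dots,j$ define
$$M_i=\mathcal I+(b-1)\widehat R^{(i)},\qquad S_i'=M_iS_{i-1},\qquad S_i=(2\mathcal I-S_i'A^{(i)})S_i'. \tag{3.11}$$
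Thus level $i$ makes two outer steps. In each, level $i-1$ solves the inner equation and $M_i$ improves the correction. We claim that
$$\|\mathcal I-S_iA^{(i)}\|_C\le\theta. \tag{3.12}$$

For $i=0$ this follows from (3.9) and (3.10). For $i\ge1$, the resolvent identity gives
$$(A^{(i)})^{-1}=\big(\mathcal I+(b-1)R^{(i)}\big)(A^{(i-1)})^{-1},\qquad(A^{(i-1)})^{-1}A^{(i)}=\mathcal I-(1-b^{-1})R^{(i-1)}.$$
Hence
$$\mathcal I-S_i'A^{(i)}=\Big[(b-1)(R^{(i)}-\widehat R^{(i)})+M_i(\mathcal I-S_{i-1}A^{(i-1)})\Big]\Big[\mathcal I-(1-b^{-1})R^{(i-1)}\Big].$$
Since $\|M_i\|_C\le5b$, the norm of this product is at most $(b\theta+5b\theta)\cdot5=30b\theta$. As $\mathcal I-S_iA^{(i)}$ is its square and $(30b\theta)^2=\theta$, the claim follows.

By (3.8) and (3.12), $O(\log(d\kappa))$ steps with $S_j$ give a solver for $A^{(j)}$ in the original norm. The cost of $S_i$ is twice that of $S_{i-1}$ plus a moderate amount, and the same is true for the adjoints. No provisional or earlier solver occurs in (3.11). The new solver therefore costs at most $2^jm$, with $m$ independent of $j$.

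Constructing it takes a moderate number of applications of the earlier solvers, and moderate further work. So all $L$ stages together cost a moderate multiple of $2^L$, and Lemma 3.7(iii) then gives $S$. Finally,
$$2^L(\ell/\theta)^{O(1)}\le\mathsf W,\qquad(\ell/\theta)^{O(1)}e^{-\ell}\le\zeta,$$
if first $c_1$ and then $c_0$ are large enough. The algorithm is stopped if it exceeds its cost bound. The last assertion is (3.8). ∎

**Corollary 3.9.** *Let $A^{-1}\ge_K0$ on $\mathbb H_d$. Let $A=U-V$ be a $K$-weak regular splitting of type I or II whose map $T$ is completely positive, and let $\kappa$ and $\mathsf W$ be as in Theorem 3.8. With probability at least $1-\zeta$, equation (1.1) is solved at cost $O(\mathsf W\log(\kappa/\varepsilon))$, plus one application of $U^{-1}$. The relative error is at most $\varepsilon$ for type I, and the relative residual is at most $\varepsilon$ for type II.*

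*Proof.* Theorem 1.1 gives $\rho(T)<1$. For type I, solve $(\mathcal I-T)X=U^{-1}B$. For type II, solve $(\mathcal I-T)Y=B$ to relative error $\varepsilon/(2\kappa^2)$ and return $U^{-1}Y$. The residual bound follows from $AU^{-1}=\mathcal I-T$ and (3.7). ∎

**Remark 3.1.** Invariance of a proper cone is not enough for such a result. Let $M$ be symmetric with spectrum in $[1/\kappa,1]$. Then $T=(1-1/\kappa)\oplus(I-M)$ preserves the Lorentz cone $\{(t,x):t\ge|x|\}$, and $\|(\mathcal I-T)^{-1}\|=\kappa$. So the lower bounds for positive definite systems in [7, 12], which are of order $\sqrt\kappa$ up to logarithms, apply to that cone.

## 4. Monotone Iterations

The maps $S_i$ need not be $K$-nonnegative. Nevertheless, the scheme yields two-sided monotone approximations of the kind studied in [22, Section 4].

**Theorem 4.1.** *Under the hypotheses of Theorem 3.8, suppose that $S$ has been constructed successfully. Let $\|B\|_F\le1$ and $X=(\mathcal I-T)^{-1}B$. There are matrices $G$, $X_k$ and $Y_k$, computable at cost $O(\mathsf W(k+\log(d\kappa)))$, such that $G\succeq I$, $G-T(G)\succeq I$, and*
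$$X_k\preceq X_{k+1}\preceq X\preceq Y_{k+1}\preceq Y_k,\qquad\|Y_k-X_k\|_F\le12\kappa\sqrt d\;3^{-k}.$$

*Proof.* Compute $G$ and $Z_k$ with $\|A_0(G)-2I\|_F\le1$ and $\|A_0(Z_k)-B\|_F\le3^{-k}$. Then $I\preceq A_0(G)\preceq3I$. Hence $G\succeq I$ and $\|G\|_F\le3\kappa\sqrt d$.

Also $\pm A_0(Z_k-X)\preceq3^{-k}A_0(G)$, and so $\pm(Z_k-X)\preceq3^{-k}G$. Put
$$X_k=Z_k-2\cdot3^{-k}G,\qquad Y_k=Z_k+2\cdot3^{-k}G.$$
Both $X-X_k$ and $Y_k-X$ lie between $3^{-k}G$ and $3^{1-k}G$, and $Y_k-X_k=4\cdot3^{-k}G$. This proves all the assertions. ∎

By Theorem 2.1(i), the matrix $G$ certifies that $\rho(T)<1$. The certificate can be checked regardless of how it was obtained.

## 5. Stochastic Model & Next Generation Operator

Consider the linear model with multiplicative noise
$$dx=Mx\,dt+\sum_{i=1}^rN_ix\,dw_i,$$
where the $w_i$ are independent Brownian motions. Its second moment $X=\mathbb E\,xx^*$ satisfies $\dot X=-A(X)$, with
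$$A(X)=-MX-XM^*-\sum_{i=1}^rN_iXN_i^*.$$
The model is *mean-square stable* if all eigenvalues of $A$ have positive real part. Equation (1.2) is $A(X)=B$.

**Theorem 5.1.** *Suppose that the model is mean-square stable and that $\kappa\ge\max(2,\|M\|\|A^{-1}\|)$ is given. Let $B\in\mathbb H_d$, $0<\varepsilon<1$ and $0<\zeta<\frac12$. With probability at least $1-\zeta$, equation (1.2) is solved to relative Frobenius error $\varepsilon$ in*
$$(r+1)\,d^\omega\,2^{O(\sqrt{\log\kappa})}\,\log^{O(1)}(2d/\zeta)\,\log(2/\varepsilon)$$
*exact arithmetic operations.*

*Proof.* The maps $e^{-tA}$ preserve $K$ for $t\ge0$, since they propagate second moments. Therefore $A^{-1}=\int_0^\infty e^{-tA}\,dt\ge_K0$.

Stability forces $M\ne0$. Choose $\sigma$ with $2\|M\|\le\sigma\le4\|M\|$, and use the standard Cayley splitting (see [11])
$$U(X)=\frac{(\sigma I-M)X(\sigma I-M)^*}{2\sigma},\qquad V(X)=\frac{(\sigma I+M)X(\sigma I+M)^*}{2\sigma}+\sum_iN_iXN_i^*.$$
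Then $A=U-V$, and both $U^{-1}$ and $V$ are completely positive. The map $T=U^{-1}V$ and its adjoint are applied in $O((r+1)d^\omega)$ operations. Moreover,
$$\|(\mathcal I-T)^{-1}\|=\|A^{-1}U\|\le\tfrac98\sigma\|A^{-1}\|\le5\kappa.$$
Apply Corollary 3.9. ∎

If $M$ is stable, we may instead split $A$ into the drift part $\mathcal A(X)=-MX-XM^*$ and the noise part $\mathcal B(X)=\sum_iN_iXN_i^*$. The completely positive map $\mathcal N=\mathcal B\mathcal A^{-1}$ plays the role of the next generation matrix in [22]. By Theorem 1.1, $A^{-1}\ge_K0$ exactly when $\mathcal R_0=\rho(\mathcal N)<1$. The following result computes such a threshold with no assumption on the gap between the leading eigenvalues.

**Theorem 5.2.** *Let $\mathcal N$ be a completely positive map on $\mathbb H_d$ with $\mathcal R_0=\rho(\mathcal N)>0$. Suppose that $\chi\ge2$ is given with $\|\mathcal N^k\|\le\chi\mathcal R_0^k$ for all $k\ge0$. Let $0<\varepsilon<1$ and $0<\zeta<\frac12$. With probability at least $1-\zeta$, one finds $\mu$ and $G\succ0$ such that*
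$$\mathcal N(G)\prec\mu G,\qquad\mathcal R_0<\mu\le(1+\varepsilon)\mathcal R_0.$$
*The cost, counting applications of $\mathcal N$ and $\mathcal N^*$, is $2^{O(\sqrt{\log(\chi/\varepsilon)})}\log^{O(1)}(2d/\zeta)$.*

*Proof.* To test a number $\mu$, run the construction of $G$ in Theorem 4.1 with $T=\mathcal N/\mu$ and $\kappa=4\chi/\varepsilon$. Reject if it breaks down or exceeds its cost bound. Otherwise accept exactly when $G\succ0$ and $\mathcal N(G)\prec\mu G$.

Acceptance implies $\mathcal R_0<\mu$. If $\mu\ge(1+\varepsilon/3)\mathcal R_0$, then
$$\|(\mathcal I-T)^{-1}\|\le\frac\chi{1-\mathcal R_0/\mu}\le\kappa,$$
so the test accepts unless the randomized construction fails.

Let $\tau=\operatorname{tr}\mathcal N(I)$, which is the sum of the squared Frobenius norms of the Kraus matrices. Then $\tau/d\le\|\mathcal N\|\le\tau$, and so $\tau/(d\chi)\le\mathcal R_0\le\tau$. Bisect $[\tau/(d\chi),2\tau]$ on a logarithmic scale. Keep an accepted upper end, and a lower end that is at most $(1+\varepsilon/3)\mathcal R_0$.

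After $O(\log(\log(2d\chi)/\varepsilon))$ tests, the ratio of the ends is at most $1+\varepsilon/3$. Return the upper end. Dividing $\zeta$ among the tests gives the stated cost. ∎

The hypothesis on the powers holds with $\chi=2c\sqrt d$ if $\mathcal N$ has an eigenvector $X_*$ with $I\preceq X_*\preceq cI$. Indeed, $\|Z\|_F\le1$ then gives $\pm\mathcal N^k(Z)\preceq\mathcal R_0^kX_*$.

**Remark 5.1.** The polynomials hidden in the word "moderate" have high degree. We have made no numerical computations and no analysis of rounding errors. The proofs use both the adjoint and complete positivity. They do not decide whether the same bounds hold for all $K$-nonnegative maps on $\mathbb H_d$, or whether $2^{O(\sqrt{\log\kappa})}$ can be replaced by a power of $\log\kappa$.
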